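# Adaptive refinement can trap the gradient method for parameter estimation at a saddle point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient method with AFEM refines the mesh until an error estimator is small relative to the discrete gradient. We ask whether it avoids strict saddle points, as the exact gradient method does from almost every initial point. It need not. For an explicit mirror-symmetric problem in one space dimension, Dörfler marking makes a nondegenerate saddle attract an open set of parameters. This happens for every relative tolerance, provided the initial mesh belongs to an explicit family and the step size and bulk parameter are small. We bound the local size of such traps for general problems, and the example attains the order of this bound. We also show that a random perturbation exceeding the tolerance almost surely excludes strict saddles, for small tolerances and $C^2$ functionals that are bounded below and have a Lipschitz gradient.

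**Keywords.** Adaptive finite element methods, parameter estimation, gradient method, Dörfler marking, saddle points.

## 1. Introduction

Let $u(p)$ solve the elliptic problem

$$-\operatorname{div}(A(u)\nabla u)=\varphi(u)+b(p)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

The parameter $p\in\mathbb R^n$ is to be recovered from data $\mathcal C^D$ for a linear observation $\mathcal C$, by minimizing

$$f(p):=\tfrac12|\mathcal C(u(p))-\mathcal C^D|^2+\tfrac{\alpha_{\rm LS}}2|p|^2. \tag{1.2}$$

Finite elements on a mesh $h$ give an approximation $f_h$ and an estimator $\eta_h\ge|\nabla f-\nabla f_h|$. Becker [1] takes a gradient step when $\eta_h\le\lambda|\nabla f_h|$ and refines otherwise. Under structural assumptions on the estimator, he proves quasi-geometric convergence for strongly convex $f$. The linear-quadratic case is treated in [2]. Relative accuracy tests appear in [3], and the adaptive methods of [4, 5] use related tests to obtain stationarity without convexity.

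When $b$ is nonlinear, $f$ may have *strict saddles*, that is, critical points at which the Hessian has a negative eigenvalue. The exact gradient method with step size below $1/L$, where $L$ is a Lipschitz constant of $\nabla f$, converges to such points only from a null set [6]. This has been extended to prescribed step-size sequences [7] and to stochastic errors drawn independently of the initial point [8]. These results do not cover adaptive meshes, which react to the iterates.

Our question is whether adaptive refinement preserves saddle avoidance. We have not found it in the literature. An adversary could of course choose gradient errors that cancel the instability. Here, however, the error is a Galerkin error, and the mesh comes from a standard marking rule. We obtain three results for the test $\eta_h\le\lambda\min\{|\nabla f_h|,|\nabla f_h|^s\}$ with $s\ge1$.

- Avoidance fails (Theorem 4.1). For each $s$ and each Morse index $j\ge1$, there is a symmetric one-dimensional problem with an initial mesh such that a nondegenerate saddle attracts an open set. This holds for every $\lambda\in(0,\frac12)$ and all sufficiently small step sizes and bulk parameters. With uniform refinement, almost all of the same initial points lead to the global minimum.
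- For any reliable estimator, $\lambda\le\frac14$ and step size at most $1/L$, the initial points within distance $r$ that are locally trapped by a nondegenerate saddle of index $j$ have measure $O(\lambda^jr^{n-j+sj})$ (Theorem 5.1). The example attains both exponents.
- For $s=1$, small $\lambda$ and step size at most $1/L$, random perturbations of radius larger than the tolerance almost surely exclude strict saddles as accumulation points (Theorem 5.2). Sufficiently small multiples of the tolerance do not.

The mechanism is as follows. The indicators of two mirror cells differ only through the unstable parameter $y$. However small $y$ is, marking starts on the side where the source is larger. The mesh becomes lopsided by an amount that does not shrink with $|y|$, and the resulting discretization error pushes $y$ back. The mesh thus acts like the zooming quantizer of feedback control [9].

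Section 2 introduces the example, and Section 3 describes its adaptive meshes. Section 4 proves the trapping theorem. Section 5 contains the two general results, and Section 6 states the limitations.

## 2. A symmetric parameter estimation problem

Let $\Omega=(-1,1)$, with coordinate $\tau$. Fix $j\ge1$ and a multiple $m\ge2$ of $j$. Divide $(0,1)$ into intervals $I_1,\dots,I_m$ whose lengths satisfy

$$l_1>l_2>\dots>l_m>l_1/2. \tag{2.1}$$

Then $1/(2m)<l_i<2/m$. The initial mesh consists of the intervals $\pm I_i$. Define $\chi:\Omega\to\mathbb R^j$ by $\chi=\pm e_\nu$ on $\pm I_i$, where $\nu\equiv i \pmod j$. For $j=1$ this is $\chi=\operatorname{sign}\tau$, whatever the mesh.

For $p=(x,y)\in\mathbb R\times\mathbb R^j$ we consider

$$-u''=b(p):=\beta+y\cdot\chi,\qquad u(\pm1)=0,\qquad \beta:=4+x-|y|^2, \tag{2.2}$$

with $\mathcal C(u)=\frac32\int_\Omega u$, $\alpha_{\rm LS}=1$, and any datum $\mathcal C^D\in(0,3)$. Put

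$$\gamma:=2-\mathcal C^D/2\in(\tfrac12,2),\qquad \xi:=x+\gamma.$$

The adjoint solution $z=\frac34(1-\tau^2)$ is even and has integral one, so $\mathcal C(u)=\int_\Omega bz=\beta$. Hence

$$R:=\mathcal C(u)-\mathcal C^D=\gamma+\xi-|y|^2,\qquad \nabla f=\big(2\xi-|y|^2,\ (1-2R)y\big). \tag{2.3}$$

**Lemma 2.1.** *The point $p^*=(-\gamma,0)$ is a nondegenerate saddle of index $j$. All other critical points are global minimizers, and they form the sphere $x=-\frac12$, $|y|^2=2\gamma-1$.*

*Proof:* The critical points follow from (2.3). The Hessian at $p^*$ is $\operatorname{diag}(2,(1-2\gamma)I_j)$. The functional is coercive, and $f=\gamma-\frac14<\gamma^2=f(p^*)$ on the sphere. □

We use continuous piecewise linear elements on meshes obtained from the initial one by bisection. For a cell $K$, let $h_K$ be its length, and let $b_K$ and $\chi_K$ be the values of $b$ and $\chi$ on it. The size of the error and the asymmetry of the mesh are measured by

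$$S=S(h):=\tfrac18\sum_Kh_K^3,\qquad D=D(h):=\tfrac18\sum_K\chi_Kh_K^3\in\mathbb R^j.$$

**Lemma 2.2.** *The discrete residual is $R_h=R-\beta S-y\cdot D$. The gradient $\nabla f_h=(g^x,g^y)$ is given by*

$$g^x=(1-S)R_h+x,\qquad g^y=-a_hy-R_hD,\qquad a_h:=2(1-S)R_h-1. \tag{2.4}$$

*Proof:* The Galerkin solution is exact at the nodes. On $K=(\tau_1,\tau_2)$ we therefore have $u-u_h=\frac12b_K(\tau-\tau_1)(\tau_2-\tau)$. Integration gives

$$R-R_h=\tfrac18\sum_Kb_Kh_K^3=\beta S+y\cdot D. \tag{2.5}$$

Now differentiate $f_h=\frac12R_h^2+\frac12|p|^2$. □

## 3. A posteriori error estimation and refinement

The residual indicators of the state, adjoint and tangent equations are

$$\rho_K^2(u_h)=h_K^3b_K^2,\qquad \rho_K^2(z_h)=\tfrac94h_K^3,\qquad \rho_K^2(u_h')=h_K^3|\nabla_pb_K|^2,$$

where $\nabla_pb_K=(1,\chi_K-2y)$. We omit the jump terms of [1], which are not needed in one dimension. In fact, each of these indicators is exactly 12 times the squared local energy error. With $\rho_h^2(\cdot):=\sum_K\rho_K^2(\cdot)$, we use a product estimator of the type in [1, Lemma 3.3]:

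$$\eta_h(p):=\tfrac1{12}\rho_h(z_h)\Big(|\nabla R|\,\rho_h(u_h)+|R_h|\,\rho_h(u_h')\Big). \tag{3.1}$$

In Sections 3 and 4, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $j$, $\mathcal C^D$ and the exponent $s$ of the accuracy test. We take $m$ large in terms of these quantities and write $\epsilon:=m^{-2}$.

**Lemma 3.1.** *We have $|\nabla f-\nabla f_h|\le\eta_h$. For $|p-p^*|\le\frac14$ we also have*

$$\eta_h\ge S,\qquad \eta_h=\big(\omega+O(|p-p^*|+S)\big)S,\qquad \omega:=4+(\sqrt2-1)\gamma>4. \tag{3.2}$$

*Proof:* Write $\nabla f-\nabla f_h=(R-R_h)\nabla R+R_h\nabla(R-R_h)$, and apply the Cauchy–Schwarz inequality to (2.5) and to its gradient. This gives the first bound. Next, $\rho_h^2(z_h)=18S$, $|\nabla R|\ge1$, and $b_K\ge1$ for $|p-p^*|\le\frac14$, so $\eta_h\ge S$. Finally, up to $O(|p-p^*|+S)$ we have $b_K=4-\gamma$, $|\nabla_pb_K|=\sqrt2$, $|\nabla R|=1$ and $R_h=\gamma$. □

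The refinement $\mathcal R(h,p)$ uses Dörfler marking [10] with bulk parameter $\theta$. It sorts the cells by decreasing

$$\rho_K^2:=\rho_K^2(u_h)+\rho_K^2(z_h)+\rho_K^2(u_h'),$$

breaking ties arbitrarily. It then bisects the shortest initial segment of the list that carries at least the fraction $\theta$ of $\sum_K\rho_K^2$. On a cell with $\chi_K=\pm e_\nu$,

$$\rho_K^2=w_Kh_K^3,\qquad w_K=\beta^2+\tfrac{17}4+4|y|^2+y_\nu^2\pm2(\beta-2)y_\nu. \tag{3.3}$$

To describe the meshes, extend the lengths by $l_{i+m}:=l_i/2$. By (2.1), the sequence $(l_i)$ is strictly decreasing. A cell of length $l_i$ is said to be of *class* $i$. The cells of class $i$ tile $\pm I_{i'}$, where $i'\equiv i\pmod m$.

Let $T_i$ be the mesh formed by all cells of the classes $i,\dots,i+m-1$. Thus $T_1$ is the initial mesh, and $T_{i+1}$ arises from $T_i$ by bisecting all cells of class $i$. A mesh has *stage* $i$ if it arises from $T_i$ by bisecting a proper, possibly empty, subset of these cells.

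Put $\Sigma_i:=S(T_i)$ and $W_i:=\Sigma_i-\Sigma_{i+1}=\frac3{16}l_{i'}l_i^2$. A mesh of stage $i$ has cell lengths in $[l_i/2,l_i]$. Consequently,

$$\frac{l_i^2}{16}\le S\le\frac{l_i^2}4,\qquad \Sigma_{i+1}<S\le\Sigma_i,\qquad \frac3{8m}\le\frac{W_i}{\Sigma_i}\le\frac6m. \tag{3.4}$$

We work in the cone

$$\mathcal V:=\{p:\ 0<\xi\le\delta,\ |y|\le\xi/m\}.$$

Here $\delta\le\epsilon^2$ is chosen so small that, throughout $\mathcal V$ and for all cells $K,K'$,

$$\beta>2,\qquad w_K/w_{K'}<\min\Big\{2,\ \min_i\,(l_i/l_{i+1})^3\Big\}. \tag{3.5}$$

This is possible because, at $p^*$, we have $\beta=4-\gamma>2$ and all weights are equal.

**Lemma 3.2. (Structure of the meshes)** *Let $\theta\le\epsilon$, and let $h$ arise from $T_1$ by refinements at arbitrary parameters in $\mathcal V$.*

1. *The mesh $h$ has a stage $i$. Moreover, $|D|\le CS/m$, and $D_\nu=0$ for $\nu\not\equiv i\pmod j$.*
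2. *Let $\nu\equiv i\pmod j$. If all cells of class $i$ bisected so far were marked at parameters with $y_\nu>0$, then*
$$D_\nu=-\min\{\Sigma_i-S,\ S-\Sigma_{i+1}\}. \tag{3.6}$$
*If they were all marked at parameters with $y_\nu<0$, the sign is reversed.*
3. *For $p\in\mathcal V$ we have $S(\mathcal R(h,p))\ge(1-2\theta-8\sqrt S)S$.*

*Proof:* By (3.5), longer cells precede shorter ones in the sorted list. In a mesh of stage $i$, the cells of class $i+1$ carry at least the fraction $c/m>\theta$ of $\sum_K\rho_K^2$, by (3.4) and (3.5). So only cells of the classes $i$ and $i+1$ are marked, and those of class $i+1$ only if class $i$ is exhausted. By induction, every mesh has a stage.

Let $A_+,A_-\in[0,W_i/2]$ be the decreases of $S$ caused by bisecting cells of class $i$ on the right and on the left. Since $T_i$ is symmetric,

$$S=\Sigma_i-A_+-A_-,\qquad D=(A_--A_+)e_\nu,\qquad \nu\equiv i \pmod j.$$

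This proves (1).

If $y_\nu>0$, then (3.3) places all right cells of class $i$ before the left ones. Under the hypothesis of (2), we therefore have $A_-=0$ or $A_+=W_i/2$. Either case gives (3.6). The case $y_\nu<0$ is symmetric.

For (3), the marked cells other than the last one contribute at most $2\theta S$ to $S$. By (3.4), the last one contributes at most $l_i^3/8\le8\sqrt S\,S$. □

## 4. Perturbed gradient method

We state the method for a general problem, under the following assumption.

**(A)** The estimator satisfies $|\nabla f(p)-\nabla f_h(p)|\le\eta_h(p)$, and repeated refinement at a fixed $p$ drives $\eta_h(p)$ to zero.

The example satisfies (A). Indeed, at a fixed $p$ the weights $w_K$ lie between positive bounds, so every refinement reduces $S$ by a fixed factor.

> **Algorithm 1.** Inputs: $p_0$, an initial mesh $h$, $t>0$, $0<\lambda<\frac12$, $s\ge1$ and $\sigma\ge0$. Put $\operatorname{tol}(g):=\lambda\min\{|g|,|g|^s\}$. For $k=0,1,\dots$:
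>
> (1) While $\eta_h(p_k)>\operatorname{tol}(\nabla f_h(p_k))$, replace $h$ by $\mathcal R(h,p_k)$.
>
> (2) Set $h_k:=h$ and $g_k:=\nabla f_h(p_k)$. Choose $\zeta_k$ with $|\zeta_k|\le\sigma\operatorname{tol}(g_k)$.
>
> (3) Set $d_k:=g_k+\zeta_k$ and $p_{k+1}:=p_k-td_k$.

For $s=1$, $\sigma=0$ and $t=1/L$, this is Algorithm 1 of [1] without the stopping test and with only gradient steps counted. By (A), the loop (1) ends unless $\nabla f(p_k)=0$. In that case we continue the sequence as a constant, with $g_\ell=0$ for $\ell\ge k$.

The first lemma is the descent estimate of [1, Lemma 4.2], with the perturbation included.

**Lemma 4.1.** *Let $\nabla f$ be $L$-Lipschitz, $t\le1/L$ and $(2+3\sigma)\lambda<1$. Then $\lambda':=(1+\sigma)\lambda/(1-\sigma\lambda)<\frac12$, and*

$$|d_k-\nabla f(p_k)|\le\lambda'|d_k|,\qquad f(p_{k+1})\le f(p_k)-t(\tfrac12-\lambda')|d_k|^2. \tag{4.1}$$

*Proof:* We have $|d_k-\nabla f(p_k)|\le(1+\sigma)\lambda|g_k|$ and $|d_k|\ge(1-\sigma\lambda)|g_k|$. This gives the first bound. Insert it into $f(p_{k+1})\le f(p_k)-t\langle\nabla f(p_k),d_k\rangle+\frac t2|d_k|^2$. □

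Only the Lipschitz constant on a convex set containing the iterates is needed, so the lemma also applies to our quartic functional.

We return to the example and write $S_k$, $D_k$, $R_k$, $a_k$ for the discrete quantities at $(h_k,p_k)$. The accuracy test ties $S_k$ to the stable coordinate $\xi_k$ through the function

$$\Psi(S):=2S+\tfrac12(\omega S/\lambda)^{1/s},\qquad \frac1s\le\frac{d\log\Psi}{d\log S}\le1. \tag{4.2}$$

**Lemma 4.2.** *Let $t,\theta,\sigma\le\epsilon$ and $p_0,\dots,p_k\in\mathcal V$. Then*

$$\Psi(S_k)=(1+O(\epsilon))\xi_k,\qquad 1-3t\le\xi_{k+1}/\xi_k\le1-t, \tag{4.3}$$

$$\lambda\xi_k^s/\omega\le S_k\le\xi_k/5,\qquad |\zeta_k|\le C\epsilon S_k. \tag{4.4}$$

*Moreover, for $0\le\ell\le k$,*

$$t(k-\ell)-C\epsilon\le\log(S_\ell/S_k)\le4st(k-\ell)+C\epsilon. \tag{4.5}$$

*Proof:* Let $p\in\mathcal V$, let $h$ be as in Lemma 3.2, and put $g=\nabla f_h(p)$. If $S\le3\xi$, then Lemmas 2.2, 3.1 and 3.2 give

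$$R_h=\gamma+O(\epsilon),\quad \eta_h=(1+O(\epsilon))\omega S,\quad g^x=2\xi-4S+O(\epsilon\xi),\quad |g^y|\le C\xi/m. \tag{4.6}$$

Suppose that $h$ passes the test. Then $2\eta_h\le|g|\le|\nabla f|+\eta_h$, so $S\le\eta_h\le|\nabla f|\le3\xi$. Now (4.6) and $\omega>4$ yield

$$8S\le2\eta_h\le|2\xi-4S|+C\xi/m,$$

which forces $S\le\xi/5$. In particular, $\xi_k\le g_k^x+\zeta_k^x\le3\xi_k$. This is the second part of (4.3).

For every such mesh with $S\le\xi/4$, whether accepted or not, (4.6) gives $|g|=(1+O(\epsilon))(2\xi-4S)<1$. Taking $s$-th roots in the test, we find

$$\text{acceptance}\ \Rightarrow\ \Psi(S)\le(1+C\epsilon)\xi,\qquad \text{rejection}\ \Rightarrow\ \Psi(S)\ge(1-C\epsilon)\xi. \tag{4.7}$$

This gives the upper bound for $\Psi(S_k)$. For the lower bound, suppose first that a refinement occurs at $p_k$. This is the case for $k=0$, since $\Sigma_1\ge1/(16m^2)>\xi_0/5$. Let $S'$ belong to the last rejected mesh. Then $S'\le4S_k\le\epsilon^2$, so Lemma 3.2(3) gives $S_k\ge(1-10\epsilon)S'$. Hence $S'\le\xi_k/4$, and (4.2) and (4.7) give $\Psi(S_k)\ge(1-C\epsilon)\xi_k$. If no refinement occurs, then $S_k=S_{k-1}$ and $\xi_k\le\xi_{k-1}$, so the bound persists with the same constant. This proves (4.3).

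It follows that $\frac12(\omega S_k/\lambda)^{1/s}=\Psi(S_k)-2S_k\ge\xi_k/2$, and therefore $|\zeta_k|\le\epsilon\lambda(3\xi_k)^s\le C\epsilon S_k$. This proves (4.4). Finally, (4.5) follows from (4.2), (4.3) and $S_\ell\ge S_k$. □

**Theorem 4.1.** *Let $j\ge1$, $s\ge1$ and $\mathcal C^D\in(0,3)$. There exist $m_0$ and $c_0>0$ such that, for every multiple $m\ge m_0$ of $j$ and every initial mesh satisfying (2.1), there is $\delta>0$ with the following property. Let*

$$0<\lambda<\tfrac12,\qquad 0<t,\theta\le m^{-2},\qquad 0\le\sigma\le m^{-2},$$

*and let $p_0$ belong to the open set*

$$U_\lambda:=\{p:\ 0<\xi<\delta,\ |y|<c_0\lambda\xi^s/m\}.$$

*Then Algorithm 1, applied to (2.2) with the estimator and marking of Section 3, converges to the saddle $p^*$:*

$$|p_k-p^*|\le2\xi_0(1-t)^k\qquad\forall k\ge0.$$

*This holds for every way of breaking ties and every admissible choice of the $\zeta_k$.*

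*Proof:* We take $\delta$ from (3.5) and will choose $c_0\le1$, so that $U_\lambda\subset\mathcal V$. By (4.3), it suffices to show that the iterates never leave $\mathcal V$. Suppose that $N$ is the first index with $p_N\notin\mathcal V$. Then Lemma 4.2 applies for all $k<N$.

*Step 1: rounds.* Starting with the stage of $h_0$, group the stages into *rounds* of $j+1$ consecutive stages. By (4.5), a single step lowers $\log S$ by $O(\epsilon)$. By (3.4), every stage has logarithmic width at least $c/m$. So the meshes $h_0,\dots,h_{N-1}$ skip no stage.

Consider a round met by these meshes. Let $i$ be its first stage, and put $\Sigma:=\Sigma_i$ and $\Sigma':=\Sigma_{i+j+1}$. Let $k_0\le k<k_1$ be the indices $k<N$ for which $h_k$ belongs to this round. By (3.4) and (4.5),

$$\Sigma'\ge(1-C/m)\Sigma,\qquad t(k_1-k_0)\le C/m. \tag{4.8}$$

Fix $\nu$, and let $v_k$ be the $\nu$-th component of $y_k$. By (2.4),

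$$v_{k+1}=(1+ta_k)v_k+tF_k,\qquad F_k:=R_kD_{k,\nu}-\zeta_{k,\nu}.$$

Here $0<a_k\le3$ and $\frac12\le R_k\le2$ by (4.6). Put $\Pi_k:=\prod_{k_0\le\ell<k}(1+ta_\ell)$. For $k_0\le k\le k_1$ we have $1\le\Pi_k\le1+C/m$ and

$$\frac{v_k}{\Pi_k}=v_{k_0}+t\sum_{k_0\le\ell<k}\frac{F_\ell}{\Pi_{\ell+1}}. \tag{4.9}$$

Since $|F_\ell|\le C\Sigma/m$, there is a constant $C_1$ with

$$|v_k/\Pi_k-v_{k_0}|\le C_1\Sigma/m^2. \tag{4.10}$$

*Step 2: the restoring force.* Suppose that the round is completed, meaning $k_1<N$, and that $|v_{k_0}|>C_1\Sigma/m^2$. We claim that, for some constant $c_2>0$,

$$|v_{k_1}|/\Pi_{k_1}\le|v_{k_0}|-c_2\Sigma/m^2. \tag{4.11}$$

By (4.10), $v_k$ keeps its sign for $k_0\le k\le k_1$. By symmetry we may assume that it is positive. If a cell of class at least $i$ is marked at $p_k$, then $h_k$ has stage at least $i$, so $k\ge k_0$. Thus Lemma 3.2(2) applies to every stage of the round that is congruent to $\nu$ modulo $j$. In particular, $D_{k,\nu}\le0$ throughout the round.

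Choose $i^*\in\{i+1,\dots,i+j\}$ with $i^*\equiv\nu\pmod j$, and let $J$ be the middle third of $[\Sigma_{i^*+1},\Sigma_{i^*}]$. Whenever $S_k\in J$, formula (3.6) gives

$$D_{k,\nu}\le-W_{i^*}/3\le-c\Sigma/m.$$

The value $S_{k_0}$ lies above $J$, the value $S_{k_1}$ lies below $J$, and $J$ has logarithmic width at least $c/m$. Apply (4.5) to the last index with $S_k$ above $J$ and the first index with $S_k$ below it. Since $t\le\epsilon$, at least $c/(mt)$ indices satisfy $S_k\in J$.

The terms $R_kD_{k,\nu}$ therefore contribute at most $-c\Sigma/m^2$ to (4.9) at $k=k_1$. By (4.4) and (4.8), the perturbations contribute $O(\Sigma/m^3)$. This proves (4.11).

*Step 3: an invariant interval.* For a completed round, put $Y:=|v_{k_0}|/\Sigma$ and $Y':=|v_{k_1}|/\Sigma'$. Choose $C_2$ with $\Pi_{k_1}\Sigma/\Sigma'\le1+C_2/m$. By (4.10) and (4.11),

$$Y'\le\begin{cases}(1+C_2/m)Y-c_2/m^2&\text{if }Y>C_1/m^2,\\[2pt] 4C_1/m^2&\text{otherwise.}\end{cases}$$

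Let $c_1:=\min\{c_2/C_2,\ j^{-1/2}\}$. For $m\ge4C_1/c_1$, the bound $Y\le c_1/m$ implies $Y'\le c_1/m$. With $c_0:=c_1/\omega$, this bound holds at the start of the first round, by (4.4). Hence it holds at the start of every round, for every $\nu$.

In the last round we have $k_1=N$, and (4.10) gives $|y_N|\le2\Sigma/m$. On the other hand, (4.3), (4.4) and (4.8) give

$$\Sigma\le(1+C/m)S_{N-1}\le\xi_N/2,\qquad 0<\xi_N<\delta.$$

Thus $p_N\in\mathcal V$, a contradiction. □

**Remark 4.1.** *The adaptive marking causes the trap.* Let $\sigma=0$, replace $\mathcal R$ by uniform refinement, and take $p_0\in U_\lambda$ with $y_0\ne0$. By Lemma 4.1, the iterates are bounded, and both the steps and the gradients tend to zero. So the iterates approach either $p^*$ or the sphere of minimizers. Now $D_k=0$, so $y_{k+1}=(1+ta_k)y_k\ne0$. Convergence to $p^*$ would imply $S_k\to0$ and $a_k\to2\gamma-1>0$, and then $|y_k|$ would eventually increase. Hence $f(p_k)\to\min f$. The same argument applies to the exact gradient method.

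**Remark 4.2.** In the trap, $\eta_{h_k}(p_k)+|g_k|$ tends to zero geometrically. The stopping test of [1] is therefore eventually met for every prescribed accuracy, although $f(p_k)-\min f$ tends to $(\gamma-\frac12)^2>0$.

## 5. Size of the trap and a remedy

In this section the problem, the space dimension, the estimator and the refinement are arbitrary, subject to (A). We assume that $f\in C^2(\mathbb R^n)$, that $\nabla f$ is $L$-Lipschitz, and that $t\le1/L$. Balls $B_r$ are open and centred at the critical point under consideration.

The first proof combines the cone argument of stable manifold theory (see [7]) with the Łojasiewicz length estimate (see [11]).

**Theorem 5.1.** *Let $p^*$ be a nondegenerate critical point of index $j\ge1$, and let $\lambda\le\frac14$ and $\sigma=0$. There are $r_0,C>0$, depending only on $f$, $p^*$, $L$ and $s$, with the following property. For $r\le r_0$, let $\mathcal W_r$ be the set of points of $B_r$ from which some run of Algorithm 1 stays in $B_{r_0}$ and converges to $p^*$. Then the closure of $\mathcal W_r$ has measure at most*

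$$C\lambda^jr^{\,n-j+sj}.$$

*Proof:* Let $H:=\nabla^2f(p^*)$, and let $\mu$ be the smallest modulus of its eigenvalues. Choose $r_0$ so that $\|\nabla^2f-H\|\le\mu/2$ on $B_{r_0}$.

Along a run as in the statement, $\Delta_k:=f(p_k)-f(p^*)$ decreases to zero by Lemma 4.1. Since $|\nabla f(p)|\ge\frac\mu2|p-p^*|$ on $B_{r_0}$, we have $\Delta_k\le C|g_k|^2$. Then (4.1) yields

$$\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\ge ct|g_k|.$$

Summation gives $t\sum_k|g_k|\le Cr$. It follows that $|p_k-p^*|\le Cr$ and $|g_k|\le Cr$. The errors $q_k:=g_k-\nabla f(p_k)$ therefore satisfy

$$t\sum_k|q_k|\le\lambda t\sum_k|g_k|^s\le C\lambda r^s. \tag{5.1}$$

For two such runs, the difference $v_k:=p_k-p_k'$ obeys

$$v_{k+1}=(I-tH)v_k-tE_kv_k-t(q_k-q_k'),\qquad \|E_k\|\le\mu/2.$$

Let $v^-$ and $v^+$ be the components of $v$ in the negative and positive spectral subspaces of $H$. The function $V(v):=|v^-|-|v^+|$ is $\sqrt2$-Lipschitz and satisfies $V((I-tH)v)\ge V(v)+t\mu|v|$. Hence

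$$V(v_{k+1})\ge V(v_k)-\sqrt2\,t(|q_k|+|q_k'|).$$

Since $v_k\to0$, (5.1) gives $|v_0^-|\le|v_0^+|+C\lambda r^s$. This inequality extends to differences of points in the closure of $\mathcal W_r$. So every slice of that closure parallel to the negative subspace has diameter at most $C\lambda r^s$. Fubini's theorem concludes the proof. □

In the example, $n=j+1$, and for small $r$ the set $U_\lambda\cap B_r$ has measure at least $c(\lambda/m)^jr^{1+sj}$. Thus neither exponent in Theorem 5.1 can be improved.

Random perturbation is a classical way to leave saddles [12, 13]. In those works the noise does not compete with a bias of its own size. Here it must overcome an error that reacts to the iterates, while preserving descent.

**Theorem 5.2.** *Let $f$ be bounded below, and let*

$$s=1,\qquad \sigma>1,\qquad (2+3\sigma)\lambda<1.$$

*Take $\zeta_k=\sigma\lambda|g_k|X_k$, where $X_k$ is uniformly distributed in the unit ball and independent of everything computed before it, including $h_k$. Let $\nabla f(p_0)\ne0$. Then $f(p_k)$ is nonincreasing and $\nabla f(p_k)\to0$. Almost surely, the Hessian is positive semidefinite at every accumulation point of $(p_k)$.*

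*Proof:* Put $G_k:=\nabla f(p_k)$. The first two assertions follow from Lemma 4.1. The norms of $G_k$, $g_k$ and $d_k$ are comparable, with $\frac12|d_k|\le|G_k|\le\frac32|d_k|$.

Near a strict saddle, all critical points lie in a $C^1$ hypersurface, so the strict saddles form a null set. When $G_k\ne0$, the next iterate has a conditional density. Hence, almost surely, no iterate is a strict saddle.

Fix a strict saddle $p^*$ with Hessian $H$, and a unit vector $e$ with $He=-ae$, $a>0$. Constants may now depend on $f$, $p^*$, $t$, $\lambda$ and $\sigma$. Since $t\le1/L$,

$$|G_{k+1}|\le3|G_k|,\qquad |p_{k+1}-p^*|\le3|p_k-p^*|. \tag{5.2}$$

If $p_k,p_{k+1}\in B_r$, then

$$G_{k+1}=G_k-t(H+E_k)d_k,\qquad\|E_k\|\le\kappa,$$

where $\kappa\in(0,a)$ can be made as small as needed by the choice of $r$.

*Step 1: a quadratic form.* Let $P$ be the orthogonal projection onto $\ker H$, and let $H^\dagger$ be the pseudoinverse of $H$. Put $\vartheta:=(1-2\lambda')/6$ and

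$$Q(G):=\langle H^\dagger G,G\rangle+\vartheta^{-2}\|H^\dagger\|\,|PG|^2,\qquad Q_k:=Q(G_k).$$

Then $Q(G)\le0$ implies $|PG|\le\vartheta|G|$. By (4.1),

$$\begin{aligned}Q(G_k-tHd_k)-Q_k&=-2t\langle G_k-PG_k,d_k\rangle+t^2\langle Hd_k,d_k\rangle\\&\le-t(1-2\lambda')|d_k|^2+2t|PG_k||d_k|.\end{aligned}$$

The term with $E_k$ changes this by $O(\kappa)|d_k|^2$. For small $\kappa$ and steps inside $B_r$, we obtain

$$|PG_k|\le\vartheta|G_k|\quad\Longrightarrow\quad Q_{k+1}\le Q_k-c|G_k|^2. \tag{5.3}$$

*Step 2: negative $Q$ forces escape.* Suppose that $p_k\in B_{r/2}$ and $Q_k<0$. We have $|Q(G)|\le C|G|^2$. By (5.3), the values of $Q$ therefore stay negative and grow geometrically in modulus while the iterates remain in $B_r$. So there is a first $\ell\ge k$ with $p_{\ell+1}\notin B_r$.

For $k\le i<\ell$, (5.2) and (5.3) give $\sqrt{|Q_{i+1}|}-\sqrt{|Q_i|}\ge c|G_i|$. Hence

$$r/2\le|p_{\ell+1}-p_k|\le C\sum_{i=k}^\ell|G_i|\le C\sqrt{|Q_\ell|}+C|G_\ell|\le C|G_\ell|.$$

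Thus $|G_\ell|\ge c_*$, where $c_*>0$ does not depend on $k$ or $p_k$.

*Step 3: $Q$ becomes negative with fixed probability.* Let $N$ be chosen below, and put $B:=B_{3^{-N}r/2}$. Suppose that $p_k\in B$ and $G_k\ne0$. By (5.2), the next $N$ iterates lie in $B_{r/2}$. Put $\phi_\ell:=\langle G_\ell,e\rangle$, and orient $e$ so that $\phi_k\ge0$. Consider the event

$$\langle X_\ell,e\rangle\ge\frac{1+\sigma}{2\sigma}\qquad\text{for }k\le\ell<k+N.$$

Since $\sigma>1$, its conditional probability is a number $\pi_N>0$ that does not depend on the past. On this event,

$$\langle d_\ell,e\rangle\ge\phi_\ell+\tfrac12(\sigma-1)\lambda|g_\ell|.$$

For small $\kappa$, this gives $\phi_{\ell+1}\ge(1+ta)\phi_\ell+c|G_\ell|$. Consequently, for $k<\ell\le k+N$,

$$\phi_\ell\ge c(1+ta)^{\ell-k-1}|G_k|,\qquad \phi_\ell\ge c\sum_{k\le i<\ell}|G_i|.$$

Since $PH=0$, it follows that $|PG_\ell|\le|G_k|+C\kappa\phi_\ell$. Take $\kappa$ so small that $C\kappa\le\vartheta/2$. Then there is a fixed $N_1\ge1$ such that $|PG_\ell|\le\vartheta|G_\ell|$ for $k+N_1\le\ell\le k+N$.

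By (5.3), each step from $k+N_1$ on lowers $Q$ by at least $c|G_k|^2$. By (5.2), $Q_{k+N_1}\le C9^{N_1}|G_k|^2$. A fixed, sufficiently large $N$ therefore ensures $Q_{k+N}<0$.

*Step 4: conclusion.* Let $\mathcal A_i$ be the event that $|G_\ell|<c_*$ for all $\ell\ge i$. Every run belongs to some $\mathcal A_i$, because $G_\ell\to0$. Let $\mathcal F_k$ be the history up to $p_k$. All critical points in $B$ are strict saddles, so almost surely no iterate in $B$ is critical. Steps 2 and 3 then show that

$$\mathbb P(\mathcal A_i\mid\mathcal F_k)\le1-\pi_N\qquad\text{on }\{p_k\in B\},\quad k\ge i.$$

By Lévy's zero–one law, the left-hand side tends to one almost surely on $\mathcal A_i$. Hence $B$ is almost surely visited only finitely often. Countably many such balls cover all strict saddles, which proves the theorem. □

**Remark 5.1.** The choice $\sigma=2$, $\lambda<\frac18$ is admissible. The saddles may be degenerate or non-isolated. If $f$ is $\mu$-strongly convex, (4.1) still reduces $f(p_k)-\min f$ by a factor $1-c\,t\mu$ per gradient step, with $c$ depending only on $\lambda'$. Some lower bound on $\sigma$ is necessary, since Theorem 4.1 allows every $\sigma\le m^{-2}$.

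## 6. Conclusion

Control of the gradient error gives descent and stationarity, but it does not preserve saddle avoidance. Dörfler marking can stabilize a nondegenerate saddle even when the local error indicators are exact. Reducing $\lambda$ shrinks the local trap at the sharp rate $\lambda^j$ without removing it, and no fixed power of the gradient in the accuracy test excludes trapping for all initial meshes. A random perturbation exceeding the tolerance does exclude it.

The example uses one space dimension, mirror symmetry and piecewise constant data, which together produce many nearly equal indicators. It also requires small $t$ and $\theta$, and we have not optimized $m_0$. We do not know whether trapping occurs for generic data, for indicators with jump terms, or in higher space dimensions. Theorems 5.1 and 5.2 do not depend on these features.
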